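# The Perceptron and Winnow Learn Every Halfspace in Polynomial Time on a Static Hyperdimensional Encoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyperdimensional (HD) computing learns by passing data through a fixed random encoding and training one linear unit with an error-driven rule. The standard guarantees for such rules require a margin, and no encoding can give every halfspace a useful one. We show that a margin is not needed. For every efficient algorithm that outputs a linear separator, we construct a data-independent encoding into $\{-1,0,1\}^d$, with $d$ polynomial, on which Winnow halts in polynomial time. With high probability, it then predicts on a new point as that algorithm would from a random subsample. The same holds for the Perceptron, started from a constant vector, with coordinates that are zero or signed powers of two. In particular, both rules become polynomial-time learners for all halfspaces under all distributions.

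## 1. Introduction

Hyperdimensional computing restricts a learner to very simple machinery (Kanerva, 2009). Inputs are mapped to long, low-precision vectors by a random encoding $\phi$ chosen before any data is seen. A linear classifier is fitted to these vectors, typically by making several passes over the training set and correcting mistakes. Each weight changes in response to its own coordinate, the label, and one shared error bit.

Thomas, Dasgupta and Rosing (2021) gave this architecture a mathematical foundation and asked how an encoding can make learning easier. They examined two mechanisms: separation between the classes, which helps the Perceptron, and sparsity, which helps Winnow. They proposed Winnow in particular for problems with a small margin. Their work suggests three questions:

1. Can a static encoding make these rules efficient when the margin is exponentially small?
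2. Can it do so with low precision and polynomial dimension?
3. How much is lost by using these rules in place of an arbitrary training algorithm?

There is good reason to expect negative answers to the first two. On raw inputs, both rules can need exponential time to learn a halfspace. Moreover, some halfspaces have exponentially small margin under any given encoding of polynomial dimension, so neither mechanism above applies to them.

We prove that both answers are positive, and that nothing is lost up to polynomial factors. **Whatever an efficient algorithm can learn with a linear separator on a static binary encoding, Winnow can learn on a static ternary encoding.** To our knowledge, no polynomial-time guarantee for general halfspaces was previously known for either rule under any data-independent encoding.

The mechanism is different from separation or sparsity. The encoding uses a small random fraction of the training examples as computing elements. One update prepares such an example, and a second makes it fire. Overlaps between encodings determine which examples are misclassified next, so the sequence of mistakes evaluates a circuit. The circuit reads a few examples, runs a learning algorithm on them, and writes the result into the weights. It must do this without any control over the points, their labels, or their order.

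## 2. Learning on Static Encodings

In this section we fix the learning rules, explain why the usual analysis fails, and state the main theorem.

### 2.1 Error-Driven Training

A *training set* $S$ is a set of distinct points of $\{0,1\}^n$, each with a label in $\{\pm1\}$.

**Definition 1. Error-Driven Training.** Fix an encoding $\phi:\{0,1\}^n\to\mathbb R^d$ and a function $g:\mathbb R\to\mathbb R$. The learner keeps a vector $\theta$, initially zero, and uses the weights $w_i=g(\theta_i)$. The score of $x$ is $f(x)=\langle w,\phi(x)\rangle$. When presented with an example $(x,y)$ such that $yf(x)\le0$, it makes the update
$$\theta\leftarrow\theta+y\phi(x).$$
A *pass* presents every example of $S$ once, in any order. Training stops after a pass with no update.

We have two running examples.

**Winnow.** Here $g(t)=2^t$. The weights start at one, and a mistake multiplies $w_i$ by $2^{y\phi(x)_i}$. This is the usual form of the algorithm of Littlestone (1988) for signed inputs (Mohri, Rostamizadeh, & Talwalkar, 2018).

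**The Perceptron.** Here $g(t)=2+t$. This is the rule of Rosenblatt (1958), started from the constant vector $(2,\dots,2)$.

The prediction at $x$ is the sign of the final score. We count a score of zero as an error.

### 2.2 The Limits of Margin

The $\ell_p$ margin of an encoded sample is $\max_{\|w\|_p\le1}\min_i y_i\langle w,\phi(x_i)\rangle$. The classical mistake bounds scale as $\gamma_2^{-2}$ for the Perceptron (Novikoff, 1962) and as $\gamma_1^{-2}\ln d$ for a tuned Winnow, where $\gamma_p$ denotes this margin.

It is known that no encoding gives all halfspaces a large margin (Goldmann, Håstad, & Razborov, 1992; Buhrman, Vereshchagin, & de Wolf, 2007; Sherstov, 2008; Hatami, Hosseini, & Lovett, 2020). We record a version of this fact for finite samples. Its proof is in the appendix.

**Theorem 2.** *Let $n\ge16$ be a multiple of four and let $\gamma=2^{3-n/4}$. There is a random choice of a halfspace and a distribution on $\{0,1\}^n$ such that, for every encoding $\phi$ and a sample of $N$ examples:*

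1. *if $\|\phi(x)\|_2\le1$ for all $x$, the expected $\ell_2$ margin is at most $3\gamma+1/\sqrt N$;*
2. *if $\|\phi(x)\|_\infty\le1$ for all $x$, the expected $\ell_1$ margin is at most $3\gamma\sqrt d+\sqrt{2\ln(2d)/N}$.*

For polynomial $N$ and $d$, both mistake bounds are therefore typically $\Omega(N)$. They do not distinguish learning a halfspace from memorizing random labels.

### 2.3 Universality

**Definition 3. Linear Learner.** A linear learner $\mathcal A$ is a Boolean circuit that maps a tuple $Z$ of $k$ labelled points to a vector $v\in\mathbb Z^{n+1}$ with $|v_j|<2^B$. Setting $x_0=1$, we write
$$\mathcal A(Z)(x)=\sum_{j=0}^n v_jx_j.$$
Its size $s$ counts its inputs, gates and outputs.

Throughout, $1/\epsilon$ is an integer greater than one.

**Theorem 4.** *Fix either learning rule, a linear learner $\mathcal A$ of size $s$, and $\epsilon$. There are integers $N,d\le\mathrm{poly}(s/\epsilon)$, with $N\ge(k+1)^2/\epsilon^2$, and a random encoding $\phi:\{0,1\}^n\to\mathbb R^d$ that can be sampled and evaluated in time $\mathrm{poly}(s/\epsilon)$. For every training set $S$ with $|S|\le N$, the following hold.*

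1. *With probability at least $1-\epsilon$, no example causes more than two updates. Training therefore stops within $2N+1$ passes and classifies $S$ correctly.*
2. *Suppose $|S|\ge\epsilon N$, and fix a point $x$ outside $S$. Then $\phi$ can be coupled with a uniformly random $k$-tuple $Z$ of distinct examples from $S$ so that, with probability at least $1-\epsilon$, training stops as above and the final score $f(x)$ is a positive multiple of $\mathcal A(Z)(x)$.*

*Both conclusions hold simultaneously for all orders of presentation. The coordinates of $\phi$ lie in $\{-1,0,1\}$ for Winnow, and in $\{0\}\cup\{\pm2^{-b}:0\le b\le B\}$ for the Perceptron.*

The encoding depends only on the rule, $\mathcal A$ and $\epsilon$. No assumption is made on the labels. The next two sections prove the theorem.

## 3. Encoding Networks

We first construct an encoding under which training examples behave like threshold units with prescribed symmetric connections.

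### 3.1 Roles and Addresses

Let
$$\mathcal O=\{0,\dots,n\}\times\{0,\dots,B-1\}\times\{+1,-1\}.$$
An index $o=(j,b,\sigma)$ refers to bit $b$ of the positive or negative part of $v_j$.

**Definition 5. Network.** A network is a finite set of nodes with a symmetric integer matrix $J$ of *couplings*, zero on the diagonal. One node, written $*$, is the *reference*. Some other nodes are *ports*, and each port belongs to a *group* $o\in\mathcal O$. A coupling between a port and a non-port may be declared *conditional* on one of $n+2$ bit positions.

A hash function assigns three values to each point $x$:

- a *role* $u(x)$, which is either a node or the special role *reader*;
- a *tag* $i(x)\in\{1,\dots,H\}$;
- a *sign* $\rho(x)\in\{\pm1\}$.

The *address* of $x$ is $(u(x),i(x))$. Its *record* is the string $(1,\mathbb 1[\rho(x)=1],x)$ of $n+2$ bits.

An example $(x,y)$ whose role is a node $u$ is called a *copy* of $u$ if $y=\rho(x)$, and is *asleep* otherwise. The record of a copy thus contains its label. The signs will be uniformly random, so about half the examples at a node are copies, whatever the labels.

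For points $x,x'$ at nodes $u,u'$, put $J(x,x')=J_{uu'}$. The exception is a conditional coupling, which is replaced by zero when the specified bit in the record of the point at the port is zero. Let $\alpha(x)$ be the number of updates that $x$ has caused so far. The *drive* of a copy $x$ is
$$D(x)=\sum_{\text{copies }x'}J(x,x')\,\alpha(x').$$

### 3.2 The Encoding

We define a vector $z(x)$. We then set $\phi(x)=z(x)$ for readers and $\phi(x)=\rho(x)z(x)$ for all other points. Thus $y\phi(x)=z(x)$ for a copy, and $y\phi(x)=-z(x)$ for an example that is asleep. There are four kinds of coordinates, and all unspecified entries are zero.

**Links.** A link is a block of coordinates shared by two addresses. Each coordinate carries a pair of signs, giving the entry of $z$ for a point at either end.

Suppose one end holds a copy that has caused one update, and the other end has added its entries to $\theta$ exactly $t\in\{0,1,2\}$ times. A coordinate with signs $(\sigma,\sigma')$ then contributes $\sigma g(\sigma+\sigma't)$ to $\langle w,z\rangle$ at the first end. We use the following blocks, each symmetric in its two ends.

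| Rule | Type | Coordinates | Contribution for $t\in\{0,1,2\}$ |
|---|---|---|---|
| Winnow | excitatory | four $(+,-)$, four $(-,+)$ | $2^{3-t}-2^{1+t}=6-6t$ |
| Winnow | inhibitory | one $(+,+)$, sixteen $(-,-)$ | $2^{1+t}-2^{3-t}=-6+6t$ |
| Perceptron | excitatory | three $(+,-)$, three $(-,+)$ | $6-6t$ |
| Perceptron | inhibitory | six $(+,+)$ | $18+6t$ |

Let $T=H(2N+3)$. For each pair of distinct nodes $u,u'$, place $T|J_{uu'}|$ links between each address of $u$ and each address of $u'$. They are excitatory if $J_{uu'}>0$ and inhibitory otherwise. For a conditional coupling, a point at the port puts zeros on these links when the specified bit of its record is zero.

**Readout.** There is one coordinate $(i,o)$ for each tag $i$ and each $o\in\mathcal O$. A point at a port of group $o$ has entry $-1$ on $(i,o)$ for every $i$. A reader $x$ has entry $\sigma\lambda_bx_j$ on $(i(x),(j,b,\sigma))$, where $\lambda_b=1$ for Winnow and $\lambda_b=2^{b-B}$ for the Perceptron.

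**Offsets.** For a point $x$ at a node, let $C(x)$ be the sum of the constant terms in the table over all links that $x$ uses. This integer depends only on $x$ and its hash values. On coordinates private to its address, give $x$ exactly $|C(x)|$ entries $+1$ and
$$\frac{|C(x)|\,g(1)+C(x)}{g(-1)}$$
entries $-1$. For both rules this is an integer between $0$ and $6|C(x)|$. For a copy with $\alpha(x)=1$, these coordinates contribute exactly $-C(x)$. Each address reserves enough coordinates for the largest possible $|C(x)|$.

**Latches.** A latch is a private block with one entry $+1$ and $q$ entries $-1$. For a copy or a reader that has caused $\alpha$ updates, it contributes $g(\alpha)-qg(-\alpha)$ to $yf(x)$. We choose $q$ according to the role.

| Role | $q$ | $\alpha=0$ | $\alpha=1$ | $\alpha=2$ |
|---|---|---|---|---|
| reader | $1$ | $0$ | $\ge1$ | not reached |
| reference | $2$ | $\le-1$ | $1$ | not reached |
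| any other node | $4$ (Winnow), $3$ (Perceptron) | $\le-3$ | $0$ | $\ge3$ |

Let $d_0$ be the total number of link, readout and offset coordinates. Every address receives $Q=d_0(2N+16)+1$ latches.

The dimension and the time to evaluate $\phi$ are polynomial in $H$, $N$, $|\mathcal O|$, the number of nodes, and $\max|J_{uu'}|$.

### 3.3 The Dynamics of Training

We say that a copy *fires* when it causes its second update.

**Lemma 6.** *Suppose $|S|\le N$ and the examples have distinct tags. For every order of presentation:*

1. *An example that is asleep causes no update, and a reader causes at most one. Every copy causes an update in the first pass. Copies of the reference cause no further updates, and other copies cause at most one more.*
2. *When a non-reference copy that has not fired is presented after the first pass, it fires if $D(x)\ge1$ and does not fire if $D(x)\le-1$.*
3. *Let $E_o$ be the total number of updates caused at ports of group $o$. If $x$ is a reader whose tag does not occur in $S$, then*
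$$f(x)=\sum_{(j,b,\sigma)\in\mathcal O}\sigma\lambda_b\,x_j\,g(-E_{j,b,\sigma}).\tag{1}$$

**Proof.** We prove the first claim by induction on time. Suppose its upper bounds have held so far. A link or offset coordinate is touched by at most two examples, so its weight has magnitude at most $16$. A readout coordinate has received at most $2N$ decrements from ports and at most one change, of magnitude at most one, from a reader. Its weight therefore has magnitude at most $2N+3$ under either rule.

It follows that the coordinates outside the latches contribute less than $Q$ in absolute value to any score. Whenever the latches contribute a nonzero amount, they determine the sign.

In particular, $\langle w,z(x)\rangle<0$ for an example at a node with $\alpha(x)=0$. A copy is thus misclassified when first presented, and an example that is asleep never is. The positive entries in the latch table give the remaining upper bounds.

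For the second claim, let $x$ be a non-reference copy with $\alpha(x)=1$. Its latches contribute zero, and its offsets cancel the constant terms of its links. If the other end of a link is empty, asleep, or uses zeros on that link, then $t=0$ there. Hence the links and offsets together contribute $-6TD(x)$. The readout contributes at most $H(2N+3)=T$ in absolute value. Therefore
$$|yf(x)+6TD(x)|\le T,$$
which gives the claim.

Finally, a reader with an unused tag has untouched latches, which contribute zero. On its readout coordinates, $\theta_{(i(x),o)}=-E_o$. This gives (1). ∎

## 4. Encoding Learning Algorithms

We now choose a network that runs $\mathcal A$. There are two difficulties. Equation (1) requires exact control of the counts $E_o$, although the number of copies is random. Also, couplings are symmetric, so later steps of a computation act back on earlier ones.

### 4.1 The Control Circuit

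We address the first difficulty by letting the computation count the copies at the ports and decide which of them should fire. Set
$$m=\big\lceil\max\{k,\ 3B,\ 75\ln(20|\mathcal O|/\epsilon)\}\big\rceil .$$
Give each group $P$ ports, where $P$ is the least power of two with $P\ge20|\mathcal O|m^2/\epsilon^3$. Fix an order on the ports, and call a port *occupied* if it holds a copy.

The *control circuit* has $n+2$ inputs for each port. They are the record of its copy if the port is occupied, and zeros otherwise. The circuit has one output for each port, computed as follows.

1. Let $Z$ be the examples at the first $k$ occupied ports. Compute the vector $v$ that $\mathcal A$ outputs on $Z$.
2. For $o=(j,b,\sigma)$, let $\beta_o$ be bit $b$ of $\max\{\sigma v_j,0\}$.
3. Let $M_o$ be the number of occupied ports in group $o$, and put $E=B+\max_oM_o$.
4. In group $o=(j,b,\sigma)$, output one for the first $E-b-\beta_o-M_o$ occupied ports, and zero for the rest.

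If a step cannot be carried out, the outputs are arbitrary.

This circuit can be built in polynomial time. It has at most $G=\mathrm{poly}(s/\epsilon)$ gates, counting inputs, where $G$ depends only on $n,k,B,s$ and $\epsilon$. We may assume that each non-input gate has two distinct parents, and that each port has its own non-input gate as its output.

### 4.2 The Network

Define, in order,
$$\Lambda=\frac{400(n+2)}{\epsilon},\qquad \Gamma=100\Lambda G,\qquad \eta=\frac1{100\Gamma},$$
$$K=\left\lceil\frac{3\ln(100G/\epsilon)}{\epsilon\eta^2}\right\rceil,\qquad R=20(n+2)K.$$

Besides the ports and the reference, the network has *logic nodes*. An input gate has two, with *values* $0$ and $1$. Every other gate has four, one for each pair $(a,a')$ of values of its parents. The value of such a node is the output of the gate on $(a,a')$.

The couplings are as follows.

- Distinct nodes of the same gate have coupling $-\Gamma$.
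- The node $(a,a')$ of a gate has coupling $2\Lambda$ with each node of value $a$ of the first parent, and with each node of value $a'$ of the second.
- For each of its input gates, a port has coupling $2K$ with the node of value $1$ and $-2K$ with the node of value $0$. Both are conditional on the corresponding bit of the record.
- A port has coupling $2R$ with each node of value $1$ of its output gate.

Each non-reference node $u$ has a *threshold* $\tau_u$. It is $1$ for input nodes of value $1$, $-1$ for input nodes of value $0$, $3\Lambda$ for other logic nodes, and $R$ for ports. We set
$$J_{u*}=-\tau_u-\sum_{u'\text{ logic}}J_{uu'}.\tag{2}$$
For a port, the conditional terms in this sum cancel in pairs, whatever its record. All other couplings are zero. The reference supplies the thresholds and cancels the effect of the first pass.

### 4.3 Choosing the Hash Function

Let $N$ and $H$ be the least powers of two with
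$$N\ge\max\left\{\frac{(k+1)^2}{\epsilon^2},\ \frac{10}{\epsilon}\Big(\frac{2m|\mathcal O|}{\epsilon}+10GK\Big)\right\},\qquad H\ge\frac{10(N+1)^2}{\epsilon}.$$

A point is assigned to each port with probability $2m/(\epsilon NP)$. It is assigned to each logic node, and to the reference, with probability $2K/N$. Otherwise it is a reader. Its tag and sign are uniform, and its three hash values are independent.

We need independence only among $N+1$ points. All these probabilities are dyadic, so the hash values can be read from a random polynomial of degree at most $N$ over a binary field with at least $\max\{2^n,2NPH\}$ elements. Every parameter is polynomial in $s/\epsilon$, and hence so are $d$ and the costs of sampling and evaluating $\phi$.

**Lemma 7.** *Suppose $\epsilon N\le|S|\le N$ and $x$ lies outside $S$. Put $\mu=m|S|/(\epsilon N)$ and $\kappa=K|S|/N$. With probability at least $1-\epsilon$:*

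1. *$x$ is a reader, and the points of $S\cup\{x\}$ have distinct tags;*
2. *no two examples are assigned to the same port;*
3. *$0.8\mu\le M_o\le1.2\mu$ for every $o$;*
4. *every logic node and the reference have between $(1-\eta)\kappa$ and $(1+\eta)\kappa$ copies.*

**Proof.** There are at most $5G$ logic and reference nodes. By the choice of $N$, the point $x$ fails to be a reader with probability at most $\epsilon/10$. By the choice of $H$, two tags agree with probability at most $\epsilon/10$. Two examples share a port with probability at most
$$\frac{N^2}{2}\,|\mathcal O|P\Big(\frac{2m}{\epsilon NP}\Big)^2\le\frac{\epsilon}{10}.$$

The number of copies in a group is binomial with mean $\mu\ge m$, and equals $M_o$ when no port is shared. The Chernoff bound shows that one of these counts is out of range with probability at most $2|\mathcal O|e^{-m/75}\le\epsilon/10$.

The number of copies of a logic or reference node is binomial with mean $\kappa\ge\epsilon K$. So the fourth condition fails with probability at most $10Ge^{-\eta^2\epsilon K/3}\le\epsilon/10$. A union bound completes the proof. ∎

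### 4.4 Correctness

**Lemma 8.** *Under the conditions of Lemma 7, the copy at an occupied port has fired by the end of training if and only if the control circuit outputs one for that port.*

**Proof.** No copy fires in the first pass, since each is presented only once. We may therefore consider only later times, when every copy has caused at least one update.

Let $K_u$ be the number of copies of $u$. For a logic node $u$, let $\kappa F_u$ be the number that have fired. Each $F_u$ is nondecreasing and at most $1+\eta$. By (2), the drive of a copy of $u\neq *$ is
$$D=\kappa\sum_{u'\text{ logic}}J_{uu'}F_{u'}+\sum_{u'\text{ logic}}J_{uu'}(K_{u'}-K_*)-\tau_uK_*+\kappa\Pi_u,$$
where $\kappa\Pi_u$ is the contribution of ports, and conditional couplings take the values set by the records. Thus
$$\frac D\kappa=\sum_{u'\text{ logic}}J_{uu'}F_{u'}-\tau_u+\Pi_u+e_u,\qquad |e_u|\le\eta\Big(|\tau_u|+2\sum_{u'\text{ logic}}|J_{uu'}|\Big).\tag{3}$$
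Since $\kappa\ge100$, Lemma 6 shows that an unfired copy fires when presented if $D/\kappa\ge0.01$, and does not if $D/\kappa\le-0.01$.

For a logic node,
$$|e_u|\le\eta(3\Lambda+6\Gamma+16\Lambda G)\le0.07.$$
For a node of a non-input gate, at most one port contributes, and
$$0\le\Pi_u\le 4R/(\epsilon K)=\Lambda/5.$$

Each gate has one *correct* node, namely the one that agrees with the evaluation of the control circuit. For an input gate we have
$$\Pi_u-\tau_u\ge1\ \text{ if $u$ is correct},\qquad \Pi_u-\tau_u\le-1\ \text{ otherwise}.\tag{4}$$
Indeed, if the input bit is zero then $\Pi_u=0$. If it is one, then $|\Pi_u|\ge2K/\kappa\ge2$, with the sign of the coupling. This holds both before and after the port fires.

*Only correct nodes fire.* We show that two statements hold at all times.

(a) Every logic node with a fired copy is correct.

(b) If a non-input gate has a fired copy, then the correct node of each parent has $F\ge1/3$.

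Both hold at the end of the first pass. Suppose they hold just before a copy of a logic node $u$ fires.

First suppose that some child of the gate of $u$ already has a fired copy. By (b), the correct node of the gate of $u$ has $F\ge1/3$. If $u$ were incorrect, (3) and (4) would give
$$D/\kappa\le-\Gamma/3+3\Lambda G+\Lambda/5+0.07<-1,$$
and it could not fire. So $u$ is correct. Its gate already had a fired copy, so (b) is preserved too.

Now suppose that no child has a fired copy. If $u$ belongs to an input gate and is incorrect, (4) gives $D/\kappa\le-0.93$. So an input node that fires is correct.

Otherwise $u$ is the node $(a,a')$ of a non-input gate. Let $F'$ be the sum of $F$ over the nodes of value $a$ of the first parent, and define $F''$ likewise for the second. By (a), both are at most $1+\eta$. Since $u$ fires,
$$-0.01<D/\kappa\le2\Lambda(F'+F'')-3\Lambda+\Lambda/5+0.07.$$
Hence $F'+F''\ge1.39$, and both terms exceed $1/3$. By (a), $a$ and $a'$ are the true values of the parents. Thus $u$ is correct and (b) holds.

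*All correct nodes fire.* At the end of training, no unfired copy of a logic node or port has $D/\kappa\ge0.01$. By (a), every term $J_{uu'}F_{u'}$ in the drive of a correct node is nonnegative.

A correct input node has $D/\kappa\ge0.93$ by (4), so all its copies have fired. Proceed through the other gates in topological order. Once all copies of the correct nodes of both parents have fired, the correct node of the gate has
$$D/\kappa\ge4\Lambda(1-\eta)-3\Lambda-0.07>1.$$
So all its copies have fired as well.

*The ports.* For a port $u$ we have $\Pi_u=0$ and $|e_u|\le18\eta R\le0.01R$. By (a), its input gates contribute at most $2K(n+2)(1+\eta)\le0.11R$ in absolute value to (3). Let $F^{(1)}$ be the sum of $F$ over the nodes of value $1$ of its output gate. Then
$$\big|D/\kappa-R(2F^{(1)}-1)\big|\le0.2R.$$
If the output is zero, then $F^{(1)}=0$ at all times and the copy never fires. If the output is one, then $F^{(1)}\ge1-\eta$ at the end of training, so the copy must have fired. ∎

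We can now assemble the main theorem.

**Proof of Theorem 4.** The tags of $S$ are distinct with probability at least $1-\epsilon$, so the first claim follows from Lemma 6.

For the second, assume the conditions of Lemma 7. There are at least $0.8\mu|\mathcal O|\ge k$ occupied ports. Since $B\le\mu/3$, every $o=(j,b,\sigma)$ satisfies
$$M_o\le E-b-\beta_o\le B+1.2\mu\le1.6\mu\le2M_o.$$
Every step of the control circuit can therefore be carried out.

Each occupied port causes one update in the first pass. By Lemma 8, exactly the selected ports cause a second. Hence
$$E_{j,b,\sigma}=E-b-\beta_{j,b,\sigma}.$$
We substitute this into (1). For Winnow, using $2^\beta=1+\beta$ for $\beta\in\{0,1\}$,
$$f(x)=2^{-E}\sum_{j,b}2^bx_j\big(2^{\beta_{j,b,+}}-2^{\beta_{j,b,-}}\big)=2^{-E}\,\mathcal A(Z)(x).$$
For the Perceptron,
$$f(x)=\sum_{j,b}2^{b-B}x_j\big(\beta_{j,b,+}-\beta_{j,b,-}\big)=2^{-B}\,\mathcal A(Z)(x).$$

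It remains to identify the law of $Z$. The triples $(u(x'),i(x'),y'\rho(x'))$, for $(x',y')\in S$, are i.i.d. whatever the labels, and are independent of the hash values of $x$. The event in Lemma 7 is unchanged when these triples are permuted among the examples. Conditional on that event, $Z$ is therefore a uniform tuple of distinct examples. On its complement, draw $Z$ uniformly afresh. ∎

## 5. Learning Without a Margin

We now turn Theorem 4 into statements about generalization. The learner draws $N$ independent examples, discards repetitions, and trains for at most $2N+1$ passes. Expectations are over both the sample and the encoding.

### 5.1 Distribution-Free Learning

Some care is needed because a distribution may produce too few distinct points to populate the network. In that case, most test points have already been seen.

**Theorem 9.** *Let $\mathcal C$ be a class of functions $\{0,1\}^n\to\{\pm1\}$. Suppose that, for every target in $\mathcal C$ and every distribution, $\mathcal A$ has expected error at most $\epsilon$ from $k$ examples. Then either rule, on the encoding of Theorem 4, has expected error at most $3\epsilon$ for every target in $\mathcal C$ and every distribution.*

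**Proof.** Draw $N+1$ points and choose one of the draws uniformly as the test point $x$. Condition on the draws, and let $V$ be the set of distinct points among them. If $x$ was drawn more than once, it belongs to the training set. By the first part of Theorem 4, it is then misclassified with probability at most $\epsilon$.

Suppose $|V|-1<\epsilon N$. The probability that $x$ was drawn only once is at most $|V|/(N+1)\le2\epsilon$, so the total error is at most $3\epsilon$.

Suppose instead that $|V|-1\ge\epsilon N$. If $x$ was drawn only once, the second part of Theorem 4 applies with $S=V\setminus\{x\}$. The total error is therefore at most
$$\epsilon+\frac1{N+1}\sum_{x\in V}\Pr_Z\big[\mathcal A(Z)\text{ errs on }x\big],$$
where $Z$ is a uniform tuple of distinct examples from $V\setminus\{x\}$.

Since $|V|\le N+1$, the second term is at most the error probability when $(Z,x)$ is sampled from $V$ without replacement. Sampling with replacement changes this by at most $(k+1)^2/|V|\le\epsilon$. The resulting probability is at most $\epsilon$, by the guarantee of $\mathcal A$ for the uniform distribution on $V$. ∎

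**Corollary 10.** *For every $n$, $\epsilon$ and $\delta$, there is a data-independent random encoding into $\{-1,0,1\}^d$ on which Winnow learns every halfspace on $\{0,1\}^n$, under every distribution, to error $\epsilon$ with probability $1-\delta$. The dimension, sample size and running time are polynomial in $n$, $1/\epsilon$ and $1/\delta$. The same holds for the Perceptron with coordinates that are zero or signed powers of two.*

**Proof.** Linear programming finds a halfspace consistent with a sample in polynomial time. This has expected error at most $\epsilon'$ from $O((n/\epsilon')\log(1/\epsilon'))$ examples (Blumer, Ehrenfeucht, Haussler, & Warmuth, 1989). Apply Theorem 9 with $\epsilon'\le\epsilon\delta/3$, followed by Markov's inequality. ∎

A halfspace on fixed-point vectors is also a halfspace on their bits. For Euclidean data with margin $\gamma$, the cost is thus polynomial in $\log(1/\gamma)$. The margin bounds are polynomial in $1/\gamma$.

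We can also answer the third question of the introduction. Below, an encoding is data-independent and can be sampled and evaluated in polynomial time.

**Corollary 11.** *A concept class is PAC learnable in polynomial time by Winnow on some random ternary encoding if and only if it is PAC learnable in polynomial time by some algorithm that outputs a linear separator on some random binary encoding.*

**Proof.** A ternary coordinate is a difference of two binary ones, which proves one direction.

For the other, draw the binary encoding $\chi$ and the coins of the algorithm. Represent each point by the string $(x,\chi(x))$ and apply Theorem 4 to the resulting circuit. The proof of Theorem 9 uses the guarantee of the algorithm only for the uniform distribution on $V$. This distribution is independent of $\chi$ and the coins, so we may average over them. ∎

### 5.2 Robustness to Label Noise

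Since Theorem 4 allows arbitrary labels, it also transfers guarantees for noisy data.

**Corollary 12.** *Consider any distribution on labelled points under which two independent points coincide with probability at most $\epsilon/(N+1)^2$. The expected error of either rule, on the encoding of Theorem 4, exceeds that of $\mathcal A$ on $k$ examples by at most $2\epsilon$.*

**Proof.** The training and test points are all distinct with probability at least $1-\epsilon$. On this event, apply the second part of Theorem 4. A uniformly chosen subtuple of an i.i.d. sample is itself i.i.d. and independent of the test example. ∎

For example, $\mathcal A$ may be the proper learner for halfspaces with Massart noise due to Chen, Koehler, Moitra and Yau (2020), with its coins drawn along with $\phi$. Winnow then fits every noisy training label and still attains the error guarantee of that algorithm, up to $2\epsilon$.

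### 5.3 Discussion and Comparison with Prior Work

Exponential lower bounds for these rules on raw inputs were given by Minsky and Papert (1969), Maass and Turán (1994), and Servedio (1999). Khardon, Roth and Servedio (2005) found obstacles for both rules after expanding the input into conjunctions. Klivans and Servedio (2006) used Winnow on a monomial expansion to obtain subexponential bounds for decision lists. Their argument depends on a margin in the encoded space, as does the separability analysis of Thomas et al. (2021). Theorem 2 shows that margin-based mistake bounds cannot yield Corollary 10.

There are polynomial-time algorithms for halfspaces built around the Perceptron (Blum, Frieze, Kannan, & Vempala, 1998; Dunagan & Vempala, 2008). They transform the space in response to the data and alter the update rule. Here the representation is fixed in advance and the update rule is unchanged.

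The idea of making a training procedure perform computation has two close antecedents. Abbe and Sandon (2020) showed that stochastic gradient descent on a suitably designed and initialized deep network can emulate any efficient learner. Chatziafratis, Roughgarden and Wang (2019) showed that online gradient descent on a linear model can carry out general computations when the training sequence is designed for that purpose. Our setting has a single linear unit with constant initial weights, and allows no control over the training set.

Some ingredients are also familiar. Symmetric threshold networks can simulate directed ones (Orponen, 1996), and private coordinates for individual examples appear in the Perceptron analysis of Freund and Schapire (1999). What is new here is the assembly of such a network from arbitrary examples by a static encoding, together with the exact writing of its output into the classifier.

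## 6. Conclusion

Up to polynomial factors, Winnow on a static ternary encoding is as powerful as any efficient method that fits a linear separator to static binary features. A superpolynomial lower bound against this architecture, over all encodings, would therefore have to apply to all such methods.

The construction is not a practical one. Its polynomials are large, and the encoding is compiled from the algorithm that it simulates. It would be interesting to find a simple encoding that achieves Corollary 10, or one that also tolerates corruption of the stored weights.

Our proof uses several passes, a dimension larger than the sample, and data independent of the hash function. For the Perceptron it also uses a nonzero starting vector and coordinates of very different magnitudes. We do not know which of these conditions can be removed. In particular, it remains open whether a single pass of Winnow on a static ternary encoding can learn every halfspace in polynomial time.

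## Appendix A. Proofs of Selected Theorems

### A.1 Proof of Theorem 2

Choose $\omega$ uniformly from the unit sphere in $\mathbb R^4$. To generate an example, draw a uniform label $y$, then a uniform point $\xi$ of the sphere subject to $\langle\omega,\xi\rangle=y\gamma$. Quantize each coordinate of $\xi$ uniformly to $n/4$ bits, giving $x\in\{0,1\}^n$. Quantization moves $\xi$ by at most $2^{1-n/4}<\gamma$, so $y$ is a halfspace in the bits of $x$.

Regard $\phi$ as a function of $\xi$. Let $U_t$ be the operator that maps a function on the sphere to its average over $\{\xi:\langle\omega,\xi\rangle=t\}$, viewed as a function of $\omega$. Then
$$\mathbb E[y\phi(x)\mid\omega]=\tfrac12(U_\gamma-U_{-\gamma})\phi(\omega).$$

By the Funk–Hecke formula, $U_{\cos\vartheta}$ acts on spherical harmonics of degree $j-1$ as multiplication by $\sin(j\vartheta)/(j\sin\vartheta)$. For $|\cos\vartheta|\le1/2$, the derivative of this multiplier with respect to $\cos\vartheta$ has magnitude at most
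$$\frac1{\sin^2\vartheta}+\frac{|\cos\vartheta|}{\sin^3\vartheta}<3.$$
Hence $\frac12(U_\gamma-U_{-\gamma})$ has norm at most $3\gamma$ on $L^2$. Applying this to each coordinate of $\phi$ gives
$$\mathbb E_\omega\big\|\mathbb E[y\phi(x)\mid\omega]\big\|_2^2\le9\gamma^2\max_x\|\phi(x)\|_2^2.$$

The $\ell_2$ and $\ell_1$ margins are at most the $\ell_2$ and $\ell_\infty$ norms, respectively, of $\frac1N\sum_iy_i\phi(x_i)$. In the first case, the expected $\ell_2$ distance of this average from its conditional mean is at most $1/\sqrt N$. In the second, Hoeffding's lemma bounds the expected $\ell_\infty$ distance by $\sqrt{2\ln(2d)/N}$, and $\|\phi(x)\|_2\le\sqrt d$. The triangle inequality gives both claims. ∎
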